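# BOUNDING THE TRADE-OFFS AT AN EFFICIENT SOLUTION: TIGHT ORACLE COMPLEXITY FOR CONCAVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benson and Morin showed that an efficient solution of a concave problem with $p$ criteria is properly efficient exactly when $p$ associated single-objective problems are stable. We determine how much work these problems can share when a numerical bound on the trade-offs is wanted. The task is to distinguish trade-offs of at most $M\ge1$ from trade-offs exceeding $\lambda M$, where $\lambda>1$, up to a tolerance $\varepsilon$ and with the criteria scaled to $[-1,1]$. If $p\ge4$ and $\varepsilon$ is below an explicit polynomial threshold, this takes

$$\Theta\Big(p^2\ln\frac{\lambda}{\lambda-1}+p\ln\frac1\varepsilon\Big)$$

weighted-sum maximizations in the worst case, with or without randomization. The lower bound holds already for linear problems. A corresponding tight bound is proved for first-order oracles in $n\ge p$ variables. In both models it is optimal, up to a constant factor, to treat the $p$ problems in turn while retaining the cuts.

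## 1. INTRODUCTION

At an efficient solution, a gain in one criterion must be paid for by a loss in another, but the price may be arbitrarily small. Kuhn and Tucker [11] introduced proper efficiency to exclude this behavior. In Geoffrion's formulation [5], the gain-to-loss ratios must be bounded. Benson and Morin [1] separated this requirement into one condition for each criterion. They proved, for concave problems, that the $k$th condition is the stability of the problem of maximizing the $k$th criterion without worsening the others. From this they recovered Isermann's theorem [8] that efficient solutions of linear problems are proper.

A finite but enormous ratio is of little more use than an infinite one, and so later authors have worked with prescribed bounds [9], [16]. This raises a question about the theorem of Benson and Morin. For deciding whether a bound exists, their $p$ problems can be replaced by the single problem of Charnes and Cooper [3], which maximizes the sum of the criteria. However, that replacement may lose a factor of order $p$ in the bound. Can the $p$ problems be merged without such a loss?

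For one convex problem in dimension $d$, the number of first-order oracle calls needed at high accuracy $\varepsilon$ is of order $d\ln(1/\varepsilon)$. The upper bound comes from the center-of-gravity method of Levin [12] and Newman [15]. The lower bound is due to Nemirovski and Yudin [14], and Braun, Guzmán and Pokutta [2] extended it without loss to randomized methods. For the $p$ related problems, these results leave a gap of a factor $p$. The recent nearly quadratic lower bounds of Kerger [10] and Vempala [18] do not close it, since they concern oracles that return only values or membership.

We close the gap, up to absolute constants, for every approximation factor $\lambda>1$, provided that $p\ge4$, the tolerance is polynomially small, and, for first-order oracles, there are at least $p$ variables. To our knowledge, neither the resulting lower bound nor the matching upper bound was previously known. Definitions are given in § 2, and the bounds are proved in § 3. The examples in § 4 treat more powerful scalarizations and problems in one variable. A summary is given in § 5.

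## 2. TRADE-OFF TESTS: BASIC DEFINITIONS AND PRELIMINARIES

Let $X\subset\mathbb R^n$ be compact and convex, let $J=\{1,\dots,p\}$ with $p\ge2$, and let $f_j:\mathbb R^n\to\mathbb R$ be concave for $j\in J$. We consider

$$\text{VMAX: } f(x)=[f_1(x),\dots,f_p(x)]\quad\text{subject to } x\in X. \tag{P}$$

An efficient solution $x^0$ is given, and we always use the normalization

$$f(x^0)=0,\qquad |f_j(x)|\le1\quad(x\in X,\ j\in J).$$

Efficiency means that $x\in X$ and $f(x)\ge0$ imply $f(x)=0$. Hence the largest loss

$$L(x)=\max_{j\in J}\,[-f_j(x)]$$

is a convex function with $0\le L\le1$ on $X$.

**DEFINITION 1.** The *$k$th trade-off constant* of $x^0$ is

$$G_k=\inf\{M\ge0\mid f_k(x)\le ML(x)\ \ \forall x\in X\},$$

and the *trade-off constant* is $G=\max_kG_k$.

Thus $x^0$ is properly efficient when $G<\infty$, and it is properly $k$th-entry efficient in the sense of [1] when $G_k<\infty$. The $k$th problem of Benson and Morin has the perturbation function

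$$v_k(y)=\sup\{f_k(x)\mid x\in X,\ f_j(x)\ge y_j\ \ \forall j\ne k\},$$

with $v_k(0)=0$. It is stable in the sense of [4] if $v_k(y)\le M\|y\|_\infty$ for some $M$ and all $y$.

Write $\Delta_d=\{u\in\mathbb R^d\mid u\ge0,\ \sum_j u_j=1\}$, and let $e_j$ be the $j$th unit vector. Put

$$h(u)=\max_{x\in X}\,u\cdot f(x)\qquad(u\in\Delta_p).$$

This function is convex, with values in $[0,1]$. The next two propositions are quantitative forms of the two lemmas of [1].

**PROPOSITION 1.** *Let $M\ge0$. Then $G_k\le M$ if and only if $v_k(y)\le M\|y\|_\infty$ for all $y$.*

**PROOF.** Only points $x$ with $f_k(x)>0$ matter. If such a point is feasible for $v_k(y)$, then $L(x)\le\|y\|_\infty$. Equality holds for the choice $y_j=\min\{f_j(x),0\}$. ‖

**PROPOSITION 2.** *Let $M\ge0$ and $a=1/(1+M)$. Then*

$$\min\{h(u)\mid u\in\Delta_p,\ u_k\ge a\}=a\max_{x\in X}\,[f_k(x)-ML(x)].$$

*In particular, $G_k\le M$ if and only if $h(u)=0$ for some $u\in\Delta_p$ with $u_k\ge a$.*

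**PROOF.** The weights in question form the set $ae_k+(1-a)\Delta_p$. The minimum of $u\cdot f(x)$ over this set is $af_k(x)-(1-a)L(x)=a[f_k(x)-ML(x)]$. The function $u\cdot f(x)$ is continuous, linear in $u$ and concave in $x$, and both domains are compact and convex. By the minimax theorem [17], the minimum and maximum may be interchanged. ‖

From now on, fix $M\ge1$, $\lambda>1$ and $0<\varepsilon\le1$.

**DEFINITION 2.** An *$(M,\lambda,\varepsilon)$-test* is an algorithm that accepts whenever $G\le M$, and rejects whenever

$$f_k(x)\ge\lambda ML(x)+\varepsilon\quad\text{for some }k\in J,\ x\in X. \tag{1}$$

In the remaining cases either answer is allowed. A randomized test must give each required answer with probability at least $2/3$.

**DEFINITION 3.** We consider two kinds of access to (P).

- The *weighted-sum oracle* receives $u\in\Delta_p$ and returns a maximizer $x$ of $u\cdot f$ over $X$, together with $f(x)$. Neither $X$ nor $f$ is known to the test. In this model we put $d=p$.
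- The *first-order oracle* receives $x\in X$ and returns the value and a supergradient of every $f_j$ at $x$. Here $X$ is known and has nonempty interior. In this model we put $d=n$.

A test must work however the oracle chooses among valid answers. Its *cost* is its worst-case number of oracle calls. Other computation is not counted.

We shall use the abbreviations

$$\rho=1-\frac1\lambda,\qquad \Lambda=\ln\frac1\rho,\qquad a=\frac1{1+M},\qquad \beta=\frac1{2\lambda-1},\qquad \delta=\frac{\varepsilon}{\lambda M}.$$

Note that $1-\lambda\beta\ge\rho/2$.

**PROPOSITION 3.** *If (1) holds for the index $k$, then some $x^*\in X$ satisfies $L(x^*)\le\delta$ and $f_k(x^*)\ge\lambda M\delta$.*

**PROOF.** If $L(x)\le\delta$, take $x^*=x$. Otherwise take $x^*=x^0+(\delta/L(x))(x-x^0)$, and use the convexity of $L$ and the concavity of $f_k$. ‖

## 3. NECESSARY AND SUFFICIENT NUMBERS OF ORACLE CALLS

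We begin with the upper bound. By Grünbaum's theorem [7], a closed halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. Therefore a convex subset that omits the centroid has at most the fraction $1-1/e<e^{-1/3}$ of the volume.

We apply the center-of-gravity method to each index $k$ in turn. Reusing information among related subproblems is common practice; see, for example, [6]. What matters here is that a long phase must shrink a region shared by all the phases, so that the term $d\ln(1/\varepsilon)$ is paid only once.

**LEMMA 1.** *For either oracle there is a deterministic $(M,\lambda,\varepsilon)$-test of cost at most*

$$p+1+3d\Big(2p\Lambda+\ln\frac{4\lambda M}{\varepsilon}\Big).$$

**PROOF.** Put $\theta=\rho^2$. Since $\theta<\frac{\lambda-1}{\lambda+1}\le\frac{(\lambda-1)M}{1+\lambda M}$, we have

$$(1-\theta)(1+\lambda M)>1+M. \tag{2}$$

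(a) *Weighted sums.* Let $b=1/(1+\lambda M)$ and $\tau=b\varepsilon/2$. Volumes are $(p-1)$-dimensional. Start with $P=\Delta_p$ and carry out phases $k=1,\dots,p$.

In phase $k$, set $Q=\{u\in P\mid u_k\ge b\}$, and reject if $Q$ has volume zero. Otherwise call the oracle at the centroid $u$ of $Q$, obtaining $x$. If $h(u)\le\tau$, end the phase. If not, replace $P$ by $\{u'\in P\mid u'\cdot f(x)\le\tau\}$ and repeat. Reject if the total number of these cuts ever exceeds

$$T=3(p-1)\big(2p\Lambda+\ln(1/\tau)\big).$$

Accept if all phases end. The cost is at most $p+1+T$.

If phase $k$ ends, Proposition 2 applied to $\lambda M$ gives $f_k-\lambda ML\le\varepsilon/2$ on $X$. So the test rejects whenever (1) holds.

Now suppose $G\le M$, and choose $u^k\in\Delta_p$ with $h(u^k)=0$ and $u^k_k\ge a$. At all times

$$P\supseteq\{u\in\Delta_p\mid h(u)\le\tau\}\supseteq(1-\tau)u^1+\tau\Delta_p .$$

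In particular $u^k\in P$. By (2), throughout phase $k$,

$$Q\supseteq(1-\theta)u^k+\theta P .$$

Thus $Q$ has positive volume. Let $P_k$ denote $P$ at the start of phase $k$. Each cut removes the centroid of $Q$, so after $t$ cuts in that phase,

$$\theta^{p-1}\operatorname{vol}P\le\operatorname{vol}Q\le e^{-t/3}\operatorname{vol}P_k .$$

Multiply these inequalities over the phases begun so far. If $T'$ cuts have been made in all, we obtain $\theta^{p(p-1)}\tau^{p-1}\le e^{-T'/3}$, that is, $T'\le T$. Hence the test accepts.

(b) *First-order information.* Start with $P=X$. Begin phase $k$ with $Q=P$, and repeat the following steps as long as $\operatorname{vol}Q\ge\theta^n\operatorname{vol}P$.

1. Call the oracle at the centroid $x$ of $Q$. This gives affine functions $A_j\ge f_j$ with $A_j(x)=f_j(x)$.
2. Intersect both $P$ and $Q$ with $\{A_j\ge-\delta\ \ \forall j\in J\}$.
3. If $L(x)\le\delta$ and $f_k(x)>M\delta$, reject. Otherwise intersect $Q$ with $\{A_k>M\delta\}$.

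Accept if all $p$ phases end.

The set $P$ always contains $\{x\in X\mid L(x)\le\delta\}$, which contains $x^0+\delta(X-x^0)$. Thus $\operatorname{vol}P\ge\delta^n\operatorname{vol}X$. Every call that does not lead to rejection removes the centroid from $Q$. If phase $k$ makes a $t$th call, then just before that call

$$\theta^n\operatorname{vol}P\le\operatorname{vol}Q\le e^{-(t-1)/3}\operatorname{vol}P_k ,$$

and $P$ can only shrink afterwards. Multiplying over the phases shows that there are at most $p+3n(2p\Lambda+\ln(1/\delta))$ calls.

A rejection exhibits a point with $f_k(x)>ML(x)$, so the test accepts when $G\le M$. Suppose that (1) holds for $k$, and take $x^*$ from Proposition 3. Then $x^*\in P$ at all times. Each function $A_k$ used in step 3 satisfies $A_k+\delta\ge0$ on $P$ and $A_k(x^*)+\delta\ge(1+\lambda M)\delta$. By (2), it exceeds $M\delta$ on $(1-\theta)x^*+\theta P$. This set therefore remains inside $Q$ throughout phase $k$. So that phase cannot end by the volume rule, and the test rejects. ‖

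For the lower bound we hide, for many indices $k$, the weights that certify $G_k\le M$. We first isolate the properties that such a construction needs.

**DEFINITION 4.** Let $1\le m\le p/4$ and $d\ge p$, and call the indices $1,\dots,m$ *targets*. A *system* consists of a finite list of *candidates* and a random subset $S$ of that list. Each candidate is a maximum of finitely many affine functions $\Delta_d\to[-1,1]$, called its *pieces*, and each candidate is owned by one target. We put

$$h_S(u)=\max\big(\{0\}\cup\{c(u)\mid c\in S\}\big).$$

A *scan* at $u\in\Delta_d$ inspects the candidates with $c(u)>0$ in order of decreasing value, with ties broken by the order of the list. It stops at the first member of $S$. An inspection is a *probe* if its outcome is not determined by the earlier probes of this and previous scans. A probe *succeeds* if the candidate belongs to $S$.

A scan determines $h_S(u)$ and an affine function attaining this value. This is the first active piece of the member found, or the zero function if no member is found. Every candidate with $c(u)>h_S(u)$ is inspected.

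**DEFINITION 5.** Let $\pi,D>0$ and $0<\kappa\le1$. A point $u\in\Delta_d$ *reaches* the target $k$ if $u_k>\beta a$ and $h_S(u)<\kappa$. The system is *$(\pi,D,\kappa)$-hard* if the following conditions hold, the first two for every adaptively chosen sequence of scans.

- **(H1)** Given the earlier probes, each probe succeeds with probability at least $\pi$.
- **(H2)** After a scan at a point that reaches $k$, at least $D$ candidates owned by $k$ have been probed.
- **(H3)** With probability at least $1/2$, there are points $u^1,\dots,u^d\in\Delta_d$ such that $h_S(u^j)=0$, $u^j_j\ge a$, and $u^j_k=0$ for all targets $k\ne j$.

**LEMMA 2.** *Suppose that a $(\pi,D,\kappa)$-hard system with $m$ targets exists and that $\varepsilon\le\kappa a\rho/4$. Then, for either oracle, every randomized $(M,\lambda,\varepsilon)$-test has cost at least $m\pi D/6$.*

**PROOF.** Identify an affine function on $\Delta_d$ with the vector $y\in[-1,1]^d$ of its values at the vertices, so that the function is $u\mapsto y\cdot u$. Let $V_S$ consist of $0$ and the pieces of all members of $S$. For each target $k$ put

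$$y^k=\kappa(e_k-\beta a\mathbf 1),$$

where $\mathbf 1=(1,\dots,1)$. Since $y^k\cdot u=\kappa(u_k-\beta a)$ on $\Delta_d$,

$$y^k\cdot u>h_S(u)\quad\text{implies that $u$ reaches $k$.} \tag{3}$$

For each oracle we construct a base problem and, for each target $K$, a modified problem. In all of them $x^0=0$.

(a) *Weighted sums.* Let $f(x)=x$. The base problem has $X=\operatorname{conv}V_S$, so that $h=h_S$. The modified problem has $X=\operatorname{conv}(V_S\cup\{y^K\})$.

Suppose the event in (H3) occurs. The index $d$ is not a target. A convex combination $u$ of $u^1,\dots,u^d$, with positive coefficients and nearly all its weight on $u^d$, therefore satisfies $u>0$, $h_S(u)=0$ and $u_K\le\beta a$. So $x^0$ maximizes a strictly positive weighted sum, and is efficient, in both problems.

The base problem has $G\le M$, by Proposition 2. The modified problem satisfies (1), because

$$f_K(y^K)-\lambda ML(y^K)=\kappa[1-\beta a(1+\lambda M)]\ge\kappa(1-\lambda\beta)\ge\varepsilon .$$

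The base oracle returns the vector found by a scan at $u$. The modified oracle returns the same vector unless $y^K\cdot u>h_S(u)$, in which case it returns $y^K$.

(b) *First-order information.* Let $s(x)=\sum_i x_i$ and $X=\{x\in\mathbb R^d\mid x\ge0,\ s(x)\le1\}$. Put

$$H(x)=\max\{y\cdot x\mid y\in V_S\cup\{y^1,\dots,y^m\}\}.$$

The base problem has the criteria

$$f_k(x)=\frac{\kappa x_k}{2}\quad(k\le m),\qquad f_p(x)=-\frac12\Big[\frac{\kappa\beta a}{M}s(x)+H(x)\Big],$$

and its other criteria are zero. In the modified problem, the term $y^K\cdot x$ is omitted from $H$. In both problems the criteria are concave and normalized, and $L=-f_p$ on $X$. Also $x^0$ is efficient, since $f_p<0$ elsewhere on $X$.

In the base problem $\kappa x_k\le\kappa\beta a\,s(x)+H(x)\le2ML(x)$ for every target $k$, so $G\le M$. If the event in (H3) occurs, the modified function $H$ vanishes at $u^K$. Hence the modified problem satisfies

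$$f_K(u^K)-\lambda ML(u^K)\ge\tfrac12\kappa a(1-\lambda\beta)\ge\varepsilon .$$

Only the value and a subgradient of $H$ need to be specified for the oracle. At $x=0$ both oracles use the zero vector. At $x\ne0$ they compare the vector found by a scan at $u=x/s(x)$ with the available vectors $y^k$, and use one that maximizes $y\cdot x$. Ties go to the vector from the scan, and then to the smallest $k$. The two answers can differ only if $y^K\cdot u>h_S(u)$.

(c) *Counting.* Take a test of cost $q$. If the event in (H3) fails, the problem may be inadmissible; in that case we stop the test when it would exceed $q$ calls or has no prescribed next step. Its run on the base problem uses at most $q$ scans.

A successful probe ends its scan, so at most $q$ probes succeed. By (H1), the expected number of successful probes is at least $\pi$ times the expected number of probes. By (H2), the expected number of targets reached is therefore at most $q/(\pi D)$. A uniformly random target $K$, chosen independently, is reached with probability at most $q/(m\pi D)$.

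Now run the test on the base and modified problems with the same random bits. By (3), the runs coincide unless the base run reaches $K$. Given the event in (H3), the first run accepts with probability at least $2/3$ and the second with probability at most $1/3$. So the runs differ with overall probability at least $1/6$. It follows that $q/(m\pi D)\ge1/6$. ‖

We now construct two hard systems. Let $r=\lfloor d/4\rfloor$ and $\nu=a/(2r)$. Denote the $2r$ coordinates of $u$ that follow the targets by $w_1,\dots,w_r,w'_1,\dots,w'_r$. Since $m+2r<d$, the last coordinate is unused. For each target $k$, write $t_k=u_k/a$.

The first system is a random bipartite graph. It supplies the bound when $\lambda$ is not close to 1.

**LEMMA 3.** *If $\beta r\ge48\ln(2m)$, there is a $(\beta/16,\ r/2,\ \nu\beta/2)$-hard system with $m$ targets.*

**PROOF.** Put $B=\beta r/4$. The target $k$ owns the candidates

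$$c_{ki}(u)=\nu(t_k-Bw_i),\qquad i=1,\dots,r,$$

whose values lie in $[-1,1]$. Include each candidate in $S$ independently with probability $\beta/16$. Then (H1) holds, and the first inspection of any candidate is a probe.

Suppose that $u$ reaches $k$. At least $r/2$ indices $i$ satisfy $w_i\le2/r$. For these, $c_{ki}(u)>\nu\beta/2>h_S(u)$. All these candidates are inspected, which proves (H2).

The number of members of $S$ owned by $k$ is binomial with mean $\mu=B/4$. By Chernoff's inequality [13], it is at least $2\mu$ with probability at most $e^{-\mu/3}\le1/(2m)$. So with probability at least $1/2$, every target owns at most $B/2$ members.

In that case define $u^k$, for a target $k$, as follows. Give weight $a$ to coordinate $k$, and weight $1/B$ to each $w_i$ with $c_{ki}\in S$. These weights sum to at most 1, and the remainder goes to the last coordinate. For an index $j$ that is not a target, put $u^j=e_j$. These points satisfy (H3). ‖

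The second system hides binary words in nested intervals. This device comes from [14] and from the string-guessing argument of [2], and the case $m=1$ is an adaptation of their lower bound. For $m>1$ we add a term that relaxes the constraints owned by $k$ when $u_k$ is small. Many independent searches can then occupy the same coordinates.

**LEMMA 4.** *Let $\ell\ge1$ be an integer. If $m=1$, or if $8(\lambda-1)\le12^{-\ell}$, there is a $(1/2,\ r\ell,\ \nu\beta12^{-\ell}/4)$-hard system with $m$ targets.*

**PROOF.** For a nonempty binary word $\sigma$, let $I_\sigma\subset[0,1]$ be the corresponding closed interval in the construction of the middle-thirds Cantor set. Its length is $3^{-|\sigma|}$. Let $\sigma'$ be $\sigma$ with its last bit changed. The gap between $I_\sigma$ and $I_{\sigma'}$ also has length $3^{-|\sigma|}$. Hence, for all real $z$ and all $t\ge0$,

$$\max\{\operatorname{dist}(z,tI_\sigma),\ \operatorname{dist}(z,tI_{\sigma'})\}\ge\tfrac12\,t\,3^{-|\sigma|}. \tag{4}$$

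Put $\chi=0$ if $m=1$, and $\chi=1$ otherwise. Let $z_i=2r(w_i-w_i')$. The target $k$ owns the candidates

$$c_{ki\sigma}(u)=\nu\big[4^{-|\sigma|}\operatorname{dist}(z_i,t_kI_\sigma)+\chi(t_k-1)\big],\qquad 1\le i\le r,\quad 1\le|\sigma|\le\ell .$$

Shorter words come first in the list. If $I_\sigma=[\alpha,\gamma]$, the distance equals $\max\{0,\ \alpha t_k-z_i,\ z_i-\gamma t_k\}$. So each candidate has three affine pieces. Their absolute values on $\Delta_d$ are at most $\nu[(2r+1/a)/4+1/a]\le1$.

Choose independent, uniformly random words $s_{ki}$ of length $\ell$. Let $c_{ki\sigma}\in S$ exactly when $\sigma$ is a prefix of $s_{ki}$.

*(H1).* Fix $u,k,i$. Let $\tau$ be a nonempty proper prefix of $\sigma$, and let $A$ be the larger of the distances from $z_i$ to $t_kI_\tau$ and to $t_kI_{\tau'}$. By (4),

$$\operatorname{dist}(z_i,t_kI_\sigma)\le A+t_k3^{-|\tau|}\le3A .$$

Since $|\sigma|>|\tau|$, it follows that

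$$c_{ki\sigma}(u)\le\max\{c_{ki\tau}(u),\ c_{ki\tau'}(u)\}. \tag{5}$$

We show by induction that the information given by the probes is exactly an initial segment of each word, and that each probe reveals one further bit. Suppose $c_{ki\sigma}$ is about to be probed, and let $\omega$ be the known segment of $s_{ki}$. Since the outcome is undetermined, $\omega$ is a proper prefix of $\sigma$.

If $|\sigma|>|\omega|+1$, let $\tau$ be the prefix of $\sigma$ of length $|\omega|+1$. By (5) and the order of the list, one of $c_{ki\tau}$ and $c_{ki\tau'}$ was inspected earlier in this scan. But $\omega$ determines the membership of neither, which is a contradiction. Thus $|\sigma|=|\omega|+1$. The probe reveals the next bit and succeeds with probability $1/2$.

*(H2).* Suppose that $u$ reaches $k$. Fix $i$ and put $\sigma=s_{ki}$. If $\chi=1$, then $1-\beta=2(\lambda-1)\beta\le\beta12^{-\ell}/4$. So, by (4) and $t_k>\beta$, one of $c_{ki\sigma}(u)$ and $c_{ki\sigma'}(u)$ is at least

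$$\nu\big[\tfrac12\beta12^{-\ell}-\chi(1-\beta)\big]\ge\tfrac14\nu\beta12^{-\ell}>h_S(u).$$

This candidate is inspected. No proper prefix of $s_{ki}$ determines its membership, so the whole word is known after the scan. This holds for every $i$, and hence $r\ell$ candidates owned by $k$ have been probed.

*(H3).* For a target $k$, choose $\zeta_i\in I_{s_{ki}}$. Let $u^k$ have weight $a$ on coordinate $k$, weight $\zeta_i/(2r)$ on each $w_i$, and the remainder on the last coordinate. The members of $S$ owned by $k$ vanish at $u^k$. Other owners exist only if $\chi=1$, and their candidates are at most $\nu(1/4-1)<0$ there.

If $j$ is the index of $w_i$ or $w_i'$, let $u^j$ have $w_i=w_i'=1/2$. For every remaining $j$, let $u^j=e_j$. At these points all $z_i$ and all $t_k$ vanish, so no candidate is positive. Thus (H3) holds with probability one. ‖

Together the four lemmas give the main result.

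**THEOREM 1.** *Let $p\ge4$, $M\ge1$ and $\lambda>1$. Consider either the weighted-sum oracle, with $d=p$, or the first-order oracle, with $d=n\ge p$. Assume*

$$0<\varepsilon\le\Big(\frac{\lambda-1}{\lambda^2Md}\Big)^4 .$$

*Then the least cost of an $(M,\lambda,\varepsilon)$-test, whether deterministic or randomized, is*

$$\Theta\Big(pd\,\ln\frac{\lambda}{\lambda-1}+d\,\ln\frac1\varepsilon\Big),$$

*with absolute implied constants. For weighted sums, the lower bound holds for linear criteria on polytopes. For the first-order oracle, it holds on a simplex with one piecewise linear criterion and all others linear.*

**PROOF.** Put $\eta=\rho/(\lambda Md)$, so that $\varepsilon\le\eta^4$ and $\eta\le1/(16M)$. Since $4\lambda M\le1/\varepsilon$ and $p\le d$, Lemma 1 gives the upper bound.

Let $q$ be the cost of a randomized test. From $a\ge1/(2M)$, $\beta\ge1/(2\lambda)$ and $r\le d/4$, we obtain

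$$\frac{\nu\beta}{4}\cdot\frac{a\rho}{4}\ge\frac{\eta}{64M}\ge\eta^3\ge\varepsilon^{3/4}.$$

So the hypothesis $\varepsilon\le\kappa a\rho/4$ of Lemma 2 holds for the system of Lemma 3. It also holds for the system of Lemma 4 whenever $12^{-\ell}\ge\varepsilon^{1/4}$.

First take $m=1$ and $\ell=\lfloor\log_{12}\varepsilon^{-1/4}\rfloor\ge1$. Since $r\ge d/7$, Lemmas 2 and 4 give

$$q\ge r\ell/12=\Omega\big(d\ln(1/\varepsilon)\big). \tag{6}$$

It remains to show that $q=\Omega(pd\Lambda)$. Take $m=\lfloor p/4\rfloor\ge p/7$.

*Case 1: $\lambda\le97/96$.* Let $\ell\ge1$ be the largest integer with $8(\lambda-1)\le12^{-\ell}$. Then $12^{-\ell}\ge\eta\ge\varepsilon^{1/4}$, and $\Lambda\le\ln(16\cdot12^{\ell+1})=O(\ell)$. Lemmas 2 and 4 give

$$q\ge mr\ell/12=\Omega(pd\Lambda).$$

*Case 2: $\lambda>97/96$.* Now $\Lambda\le1/(\lambda-1)\le97/\lambda$. If $\beta r\ge48\ln(2m)$, Lemmas 2 and 3 give

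$$q\ge\beta mr/192=\Omega(pd/\lambda)=\Omega(pd\Lambda).$$

Otherwise $d/\lambda=O(\ln p)$. Then $pd\Lambda=O(p\ln p)=O(d\ln(1/\varepsilon))$, and (6) suffices.

The last two assertions of the theorem describe the problems constructed in Lemma 2. ‖

The second term in Theorem 1 is the cost of one convex problem. The first is the additional cost of having $p$ of them. It is of order $pd/\lambda$ for $\lambda\ge2$, and it grows like $pd\ln(1/(\lambda-1))$ as $\lambda$ approaches 1. The following special cases show the range. The hypothesis on $\varepsilon$ holds in each, because $(\lambda-1)/\lambda^2\ge1/(2p)$.

**COROLLARY 1.** *Let $p\ge4$, $M=1$ and $\varepsilon=p^{-12}$. The least cost of a weighted-sum test is $\Theta(p\ln p)$ for $\lambda=p$, is $\Theta(p^2)$ for $\lambda=2$, and is $\Theta(p^2\ln p)$ for $\lambda=1+1/p$. The same orders hold when (P) is required to be linear.*

Thus at $\lambda=p$ all the stability problems together cost, in order of magnitude, no more than one convex problem. At $\lambda=1+1/p$ they cost as much as $p$ unrelated ones. This happens even in linear problems, where [1] and [8] guarantee in advance that all $p$ problems are stable.

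## 4. EXAMPLES

**Example 1**

One might hope to merge the $p$ problems by using a more elaborate scalarization. Suppose that one call returns a maximizer of $U(f(x))$ over $X$, together with its outcome. The test may choose any nondecreasing, quasiconcave, upper semicontinuous function $U:\mathbb R^p\to[-\infty,\infty)$. This covers weighted sums, weighted max-min problems, and the evaluation of any $v_k(y)$.

We show that, for $p\ge2$ and $\varepsilon\le\rho/2$, *the least cost of a test with this oracle is $\Theta(\lceil p/\lambda\rceil)$. If $\lambda\le3/2$, a deterministic test needs at least $p-1$ calls, and $p$ calls suffice.*

For the upper bound, let $g=\max\{1,\lfloor\lambda/2\rfloor\}$, and divide $J$ into $\lceil p/g\rceil$ blocks of at most $g$ indices. For each block, maximize the sum of $f_k+\delta$ over its indices, subject to $f_j\ge-\delta$ for all $j\in J$. If $G\le M$, every optimal value is at most $g(1+M)\delta$, which is less than $(1+\lambda M)\delta$. If (1) holds, Proposition 3 shows that some optimal value is at least $(1+\lambda M)\delta$.

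For the lower bound, take $f(x)=x$ and $x^0=0$, and put

$$y^0=\beta(e_1+\dots+e_{p-1})-\frac\beta Me_p,\qquad y^k=e_k-\frac\beta Me_p\quad(1\le k<p).$$

Let $X_0=\operatorname{conv}\{0,y^0\}$ and $X_k=\operatorname{conv}\{0,y^0,y^k\}$. The origin is efficient in each set. On $X_0$ we have $G=M$. On $X_k$, condition (1) holds at $y^k$, because $1-\lambda\beta\ge\varepsilon$.

Given $U$, let $U^*$ be its maximum on $X_0$. Let $R$ be the set of indices $k$ for which its maximum on $X_k$ is larger. For $k\notin R$, the oracle can answer for $X_k$ just as it does for $X_0$. We claim that $|R|<2\lambda-1$.

Suppose not. For each $k\in R$, choose a point $\alpha_ky^0+\gamma_ky^k$ at which $U>U^*$, where $\alpha_k\ge0$, $\gamma_k>0$ and $\alpha_k+\gamma_k\le1$. Average these points with weights proportional to $1/\gamma_k$. The result has the form $\alpha y^0+\gamma\bar y$, where $\alpha,\gamma\ge0$, $\alpha+\gamma\le1$, and $\bar y$ is the mean of the $y^k$ over $R$. By quasiconcavity, $U>U^*$ at this point. But $|R|\ge1/\beta$ gives $\bar y\le y^0$, so the point lies below $(\alpha+\gamma)y^0\in X_0$. This contradicts monotonicity and proves the claim.

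Consider the run of a test on $X_0$. Each $k<p$ must belong to one of the sets $R$ with probability at least $1/3$, and with certainty if the test is deterministic. Hence the cost is at least $(p-1)/(3(2\lambda-1))$, and in particular at least 1. For $\lambda\le3/2$, each set $R$ has at most one element, so a deterministic test needs $p-1$ calls.

**Example 2**

The first-order part of Theorem 1 needs some restriction on the number of variables. For $n=1$, the dimension of both examples in [1], two calls suffice for all $p$, $M$, $\lambda$ and $\varepsilon$.

Let $X=[x^-,x^+]$ and $\gamma=\varepsilon/(4M)$. Evaluate $f$ at the two points $z^\pm=x^0+\gamma(x^\pm-x^0)$. Reject if $f_k>ML$ at one of them for some $k$, and otherwise accept. This accepts whenever $G\le M$.

Suppose that (1) holds at $x$, with $x>x^0$ by symmetry. The concave function $f_k-ML$ vanishes at $x^0$ and is positive at $x$. If $x\ge z^+$, it is therefore positive at $z^+$. If $x<z^+$, then $z^+=(1-t)x+tx^+$ with $0<t\le\gamma$, and

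$$f_k(z^+)\ge(1-t)\varepsilon-t\ge\varepsilon-2\gamma>M\gamma\ge ML(z^+).$$

In both cases the test rejects.

## 5. SUMMARY

The theorem of Benson and Morin reduces proper efficiency to the stability of $p$ single-objective problems. We have asked how far this reduction can be improved when the trade-off constant is to be tested within a factor $\lambda$. For $p\ge4$, $M\ge1$ and a polynomially small tolerance, Theorem 1 gives the number of oracle calls up to absolute constants. It covers weighted sums, and first-order information in at least $p$ variables.

The $p$ problems can share the cost $d\ln(1/\varepsilon)$ of high accuracy. Beyond that, each adds a cost of order $d\ln(\lambda/(\lambda-1))$, which neither adaptivity nor randomization can remove. Example 1 shows that, for $\lambda\le3/2$ and a small tolerance, even arbitrary monotone quasiconcave scalarizations save a deterministic test at most one of the $p$ problems. For the first-order oracle with $1<n<p$, Lemma 1 still applies, but we have not determined the optimal order.
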